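# Two-Sided Local Alignment Implies Global Alignment for Smoothly Distributed Partitions, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Late fusion multi-view clustering represents each view by a $k$-dimensional relaxed partition and compares partitions by orthogonal alignment. We ask when agreement on neighborhoods, each with its own rigid motion, forces agreement under a single rigid motion. Let $X,F\in\mathbb R^k$ be the rows that a random sample receives in two partitions. We assume that $X$ is a Gaussian location mixture with a positive spectral gap, or that it satisfies a Poincaré inequality and its log-density has bounded Hessian. The vector $F$ only needs a finite second moment. We prove that the global alignment error is at most a constant times the scale-normalized local error, provided the latter is measured on small Gaussian-weighted neighborhoods of *both* partitions. The constant depends only on a smoothness scale and a spectral gap of $X$. It depends neither on $k$ nor on the neighborhood radius, and its order in the gap is optimal. For these distributions we deduce a dimension-free form of the Friesecke–James–Müller rigidity theorem for bi-Lipschitz maps. In contrast, the constant in the classical squared estimate, which uses orientation in place of invertibility, is at least $k(k+1)/9$.

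**Keywords:** multi-view clustering · late fusion · local alignment · geometric rigidity

## 1 Introduction

Late fusion clusters each view separately and then aligns the resulting partition matrices with a consensus [2]. Following the localized kernel methods of [3], Wang, Liu and Zhu [1] argue that similarities between distant samples are unreliable, and propose to align partitions on neighborhoods. This raises a basic question: if two partitions agree on every neighborhood up to a rigid motion, how well must they agree globally?

Earlier work on such questions falls into three groups. i) Patch registration glues local coordinates together, with stability governed by the spectrum of a matrix built from the patches [4, 5]. ii) Geometric rigidity shows that a map whose gradient is close to the rotation group is close to one rotation [6, 7]. This has been used to prove identifiability of learned representations [9]. iii) Korn inequalities treat infinitesimal deformations, and have dimension-free constants for the Gaussian measure [10]. Local orthogonal agreement also underlies recent methods for linking embedding models [12, 13].

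These results leave three difficulties. i) Gluing patches through their overlaps loses more as the neighborhoods shrink. ii) The nonlinear rigidity constant depends on the dimension, which here is the number of clusters and reaches $102$ in [1]. iii) Two partitions need not be functions of one another, and their local alignments may include reflections.

In this paper we remove all three difficulties for a broad class of distributions, by using the neighborhoods of both partitions. The contributions are as follows.

1. For a $(\sigma,\gamma)$-regular partition (Definition 1) and an arbitrary square-integrable second partition, the global error is at most $400\sigma^2\gamma^{-2}$ times the two-sided local error. This holds in every dimension and for every radius $r\le\sigma$ (Theorem 1).
2. We deduce dimension-free rigidity for bi-Lipschitz maps of regular distributions. For mixtures of regular clusters, we obtain one rigid motion per cluster without any assumption on their separation (Section 3.4).
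3. The order $\gamma^{-2}$ is optimal. The second neighborhood system cannot be dropped, and neither whitening nor orientation can replace it (Theorems 2 and 3).

To our knowledge, no dimension-free nonlinear estimate of this kind was known, even for smooth maps of a standard Gaussian. Our neighborhoods use Gaussian weights rather than nearest-neighbor lists. The main results concern distributions, and the version for sample matrices is asymptotic.

## 2 Related Work

Table 1 collects the notation.

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\operatorname{Var}U$ | $\mathbb E\lVert U-\mathbb EU\rVert^2$ for a vector or matrix $U$ |
| rigid motion | $x\mapsto Wx+b$ with $W\in O(k)$ |
| $Z,Z_0,Z',N$ | independent standard Gaussian vectors in $\mathbb R^k$ |
| $\varphi_r$ | density of $rZ$ |
| $h,\ \mathrm I,\ \mathrm{KL}$ | differential entropy, mutual information, relative entropy |
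| $\varrho(U,V)$ | maximal correlation of $U$ and $V$ |

*Table 1: Notation.*

### 2.1 Global and local late fusion alignment

Let $H_1,\dots,H_m\in\mathbb R^{n\times k}$ be base partitions and let $\mathbf F$ be the consensus. Apart from a regularizer, the global method of [1] maximizes $\sum_p\beta_p\operatorname{Tr}(\mathbf F^\top H_pW_p)$ with $W_p\in O(k)$. Its local variant sums over neighborhoods. Reading $A_p^{(i)}$ as the diagonal indicator of the $i$-th neighborhood in view $p$, that objective is
$$\sum_{i,p}\beta_p\operatorname{Tr}(\mathbf F^\top A_p^{(i)}H_pW_p)=\sum_p\beta_p\operatorname{Tr}(\mathbf F^\top D_pH_pW_p),\qquad D_p=\sum_iA_p^{(i)}.$$
Because $W_p$ is shared, this is a global alignment with reweighted samples. To stop comparing distant samples, each neighborhood needs its own transformation. Theorem 1 gives conditions under which these transformations are nevertheless close to a shared one.

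### 2.2 Geometric rigidity

For a bounded Lipschitz domain $\Omega\subset\mathbb R^k$, Friesecke, James and Müller [7] proved that
$$\min_{W\in SO(k)}\int_\Omega\|\nabla u-W\|^2\le C\int_\Omega\operatorname{dist}^2(\nabla u,SO(k)),\tag{1}$$
where $C$ depends on $\Omega$. Lewicka and Müller [8] showed that the best constant for $\Omega=\mathbb R^2$ is $C=2$. In the uniform norm, dimension-free stability fails even for maps with bi-Lipschitz constant close to one [11].

The proof of (1) uses the divergence-free cofactor matrix. Ours compares entropies instead. We keep from [7] the plan of proving an estimate on simple pieces and then gluing. Conditioning on a Gaussian observation to produce such pieces is familiar from sampling theory [18]. Coupling bounds for entropies of smoothed laws appear in [19].

### 2.3 Standard inequalities

Let $X$ have density $e^{-V}$ with $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$. Let $f$ be smooth and vector-valued, with $f(X),\nabla f(X)\in L^2$.

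- **(S1)** $\operatorname{Var}f\le\alpha^{-1}\mathbb E\|\nabla f\|^2$ [14]. If $\mathbb E\nabla f=0$, the constant improves to $(2\alpha)^{-1}$ [15].
- **(S2)** Integration by parts gives $\mathbb E[f\,\nabla V^\top]=\mathbb E\nabla f$. The Cramér–Rao inequality gives $\operatorname{Cov}X\succeq\beta^{-1}I$.

We also use two facts about Gaussian noise.

- **(S3)** $\|\mathbb E[UZ^\top]\|^2\le\operatorname{Var}U$, by Bessel's inequality.
- **(S4)** If $Z$ is independent of $(U,S)$, then $\mathrm I(U;U+rZ\mid S)\le\mathbb E\|U-\psi(S)\|^2/(2r^2)$ for every $\psi$. This follows by comparing the output law with $N(\psi(S),r^2I)$.

## 3 From Local to Global Alignment

### 3.1 The formulation

Let $(X,F)$ be square-integrable random vectors in $\mathbb R^k$ with any joint law. Their global error is
$$\Delta=\min_{W\in O(k),\,b}\mathbb E\|F-WX-b\|^2.$$
For centered partition matrices with orthonormal columns, and rows scaled by $\sqrt n$, this equals $2k-2\max_W\operatorname{Tr}(\mathbf F^\top HW)$.

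Fix $r>0$ and define neighborhood centers
$$Y=X+rZ,\qquad Y'=F+rZ',$$
with noise independent of $(X,F)$. Conditioning on $Y=y$ weights the samples by $\varphi_r(y-X)$, and similarly for $Y'$.

An *atlas* is a measurable family of rigid motions $T_y(x)=W_yx+b_y$. For two atlases $T,T'$, put
$$\varepsilon_1=\frac{\mathbb E\|F-T_Y(X)\|^2}{r^2},\qquad \varepsilon_2=\frac{\mathbb E\|X-T'_{Y'}(F)\|^2}{r^2},\qquad\varepsilon=\varepsilon_1+\varepsilon_2.\tag{2}$$
Let $\varepsilon_X$ and $\varepsilon_F$ be the infima of $\varepsilon_1$ and $\varepsilon_2$. They are attained by solving a weighted Procrustes problem on each neighborhood. A small neighborhood has variance about $kr^2$, so $\varepsilon_X/k$ is a relative error.

**Definition 1.** Let $\sigma>0$ and $0<\gamma\le1$. We call $X$ *$(\sigma,\gamma)$-regular* if there is a latent variable $\xi$ such that $\varrho(X,\xi)^2\le1-\gamma$ and, given $\xi$, the vector $X$ has a density $e^{-V_\xi}$ with $V_\xi\in C^2$ and
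$$\tfrac89\sigma^{-2}I\preceq\nabla^2V_\xi\preceq\sigma^{-2}I.$$

We say that $U$ has Poincaré constant $P$ if $\operatorname{Var}f(U)\le P\,\mathbb E\|\nabla f(U)\|^2$ for all smooth $f$.

**Lemma 1.**

(a) A finite mixture of Gaussians $N(\mu_c,\sigma^2I)$ is $(\sigma,\gamma)$-regular, where $\gamma$ is the spectral gap of the confusion matrix $C_{ab}=\mathbb E[\Pr(c=b\mid X)\mid c=a]$.

(b) If $X=\xi+\sigma N$, where $\xi$ is independent of $N$ and has Poincaré constant $P$, then $X$ is $(\sigma,\sigma^2/(\sigma^2+P))$-regular.

(c) If $X$ has Poincaré constant $P$ and density $e^{-V}$ with $V\in C^2$ and $-LI\preceq\nabla^2V\preceq LI$, then $X$ is $((18L)^{-1/2},(1+17LP)^{-1})$-regular.

The proof is in Appendix A. In particular, the standard Gaussian is $(1,1)$-regular in every dimension.

### 3.2 Alignment within one component

Throughout this subsection, $r\le1$, $\varepsilon<\infty$, and $X$ has density $e^{-V}$ with
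$$\tfrac89I\preceq\nabla^2V\preceq I.\tag{3}$$
Draw another center $Y_0=X+rZ_0$, and define
$$G=T_{Y_0}(X),\qquad g(x)=\mathbb E[G\mid X=x]=\int T_y(x)\varphi_r(y-x)\,dy.$$
The vector $G$ is a substitute for $F$ that has a density. We bound its entropy from below using the two atlases, and from above using (3). The two bounds are compatible only if $\nabla g$ is nearly constant.

**Lemma 2.** The map $g$ is smooth, and
$$\mathbb E\|F-g(X)\|^2+\mathbb E\|G-g(X)\|^2=\varepsilon_1r^2,\qquad \mathbb E\|G-T_Y(X)\|^2\le2\varepsilon_1r^2,\tag{4}$$
$$\mathbb E\|\nabla g(X)-\mathbb E[W_Y\mid X]\|^2\le\varepsilon_1,\qquad \mathbb E\|\nabla g(X)-W_Y\|^2\le4\varepsilon_1.\tag{5}$$

*Proof.* Given $(X,F)$, the vectors $G$ and $T_Y(X)$ are independent and identically distributed with mean $g(X)$. This gives (4).

Since $b_Y\in L^2$, the integral $\int\|b_y\|\varphi_r(y-x)\,dy$ is finite for almost every $x$. Up to a Gaussian factor it is a Laplace transform, whose domain of finiteness is convex. It is therefore finite everywhere. Hence $g$ is smooth and
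$$\nabla g(x)=\mathbb EW_{x+rZ}+r^{-1}\mathbb E[T_{x+rZ}(x)Z^\top].$$
The first bound in (5) follows from (S3) and (4).

The potential of $X$ given $(Y,Y_0)$ has Hessian at most $(1+2r^{-2})I\preceq3r^{-2}I$. By (S2), the conditional covariance is at least $r^2I/3$. Thus
$$\tfrac{r^2}3\,\mathbb E\|W_Y-W_{Y_0}\|^2\le\mathbb E\|T_Y(X)-T_{Y_0}(X)\|^2\le2\varepsilon_1r^2.$$
It follows that $\mathbb E\operatorname{Var}(W_Y\mid X)\le3\varepsilon_1$. Adding the first bound in (5), by orthogonality, gives the second. ∎

**Lemma 3.** $\;2h(G)-2h(X)\ge\mathbb E\|\nabla g(X)\|^2-k-13\varepsilon$.

*Proof.* The entropies below are finite, because $G\in L^2$ and $h(G\mid Y,Y_0)=h(X\mid Y,Y_0)>-\infty$.

*Step 1: $G$ retains almost all the information about $Y$.* Let $\iota=\mathrm I(Y;X\mid G)$. Since $Y'$ is independent of $Y$ given $(F,G)$, the chain rule gives
$$\iota\le\mathrm I(Y;Y'\mid G)+\mathrm I(Y;X\mid G,Y')\le\mathrm I(F;Y'\mid G)+\mathrm I(Y;X\mid G,Y').$$
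Apply (S4) to the first term with predictor $G$, and to the second with predictor $T'_{Y'}(G)$. We have $\mathbb E\|F-G\|^2=\varepsilon_1r^2$ and
$$\|X-T'_{Y'}(G)\|\le\|X-T'_{Y'}(F)\|+\|F-G\|.$$
Therefore
$$\iota\le\tfrac12\varepsilon_1+(\varepsilon_1+\varepsilon_2).\tag{6}$$
As $G$ and $Y$ are independent given $X$, we have $\mathrm I(G;Y)=\mathrm I(X;Y)-\iota$. Equivalently,
$$h(G)-h(X)=h(G\mid Y)-h(X\mid Y)-\iota.\tag{7}$$

*Step 2: on a neighborhood, $G$ is close in law to a rigid copy of $X$.* Let
$$\kappa=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(G\mid Y)\,\|\,\operatorname{Law}(T_Y(X)\mid Y)\big).$$
Let $\pi=e^{-U}$ be the density of $X$ given $(Y,Y_0)$. The two laws above are mixtures, over $Y_0$ given $Y$, of the images of $\pi$ under $T_{Y_0}$ and $T_Y$.

Put $S=T_Y^{-1}T_{Y_0}$, with orthogonal part $O$. Rigid motions preserve volume, so the relative entropy of these two images is
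$$\mathbb E_\pi[U(SX)-U(X)]\le\mathbb E_\pi\langle\nabla U(X),SX-X\rangle+\frac3{2r^2}\mathbb E_\pi\|SX-X\|^2.$$
By (S2), the first term on the right equals $\operatorname{Tr}(O-I)\le0$. Also $\|SX-X\|=\|G-T_Y(X)\|$. Joint convexity of relative entropy and (4) give
$$\kappa\le3\varepsilon_1.\tag{8}$$

*Step 3: the local entropy.* Let $e^{-V_Y}$ be the density of $X$ given $Y$. Then
$$h(G\mid Y)=\mathbb EV_Y(T_Y^{-1}G)-\kappa,\qquad h(X\mid Y)=\mathbb EV_Y(X).$$
Use convexity of $V_Y$, then $\mathbb E[G\mid X,Y]=g(X)$, and then (S2) conditionally on $Y$:
$$\begin{aligned}h(G\mid Y)-h(X\mid Y)+\kappa&\ge\mathbb E\langle\nabla V_Y(X),T_Y^{-1}g(X)-X\rangle\\&=\mathbb E\operatorname{Tr}(W_Y^\top\nabla g)-k\\&=\tfrac12\big(\mathbb E\|\nabla g\|^2-k-\mathbb E\|\nabla g-W_Y\|^2\big).\end{aligned}$$
Combine this with (5)–(8). After multiplying by two, the total loss is at most $4\varepsilon_1+6\varepsilon_1+3\varepsilon_1+2\varepsilon_2\le13\varepsilon$. ∎

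**Lemma 4.** $\;2h(G)-2h(X)\le\mathbb E\|\nabla g(X)\|^2-k-\tfrac16\operatorname{Var}\nabla g(X)+\tfrac43\varepsilon$.

*Proof.* Translate so that $\mathbb EX=\mathbb EG=0$. Put
$$A=\mathbb E\nabla g,\qquad R=g(X)-AX,\qquad D=\operatorname{Var}\nabla g.$$
Both $R$ and its gradient have mean zero. Hence (S1) and (S2) give
$$\mathbb E\|R\|^2\le\tfrac9{16}D,\qquad\mathbb E[R\,\nabla V^\top]=0.\tag{9}$$

Let $a_j$ be the singular values of $A$. Let $M$ have the same singular vectors, with singular values $m_j=\max(a_j,\sqrt3/2)$. Then $\|M^{-1}\|_{\rm op}^2\le4/3$. The symmetric matrix $B=M^{-1}A-I$ has eigenvalues $-t_j$, where $t_j=1-a_j/m_j\in[0,1]$.

Nonnegativity of relative entropy gives $h(M^{-1}G)\le\mathbb EV(M^{-1}G)$, while $h(X)=\mathbb EV(X)$. Expanding $V$ at $X$, and using (3) and (S2), we obtain
$$2h(G)-2h(X)\le2\log|\det M|+2\operatorname{Tr}B+\mathbb E\|M^{-1}G-X\|^2.\tag{10}$$

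Now decompose
$$M^{-1}G-X=BX+M^{-1}R+M^{-1}(G-g(X)).$$
The last term is orthogonal to all functions of $X$. By (4), it contributes at most $\frac43\varepsilon$. By (S1) and (9),
$$\mathbb E\|BX\|^2\le\tfrac98\|B\|^2,\qquad\mathbb E\|M^{-1}R\|^2\le\tfrac34D.$$

In the cross term, (9) lets us replace $X$ by $X-\nabla V(X)$. This vector is centered, and its Jacobian has operator norm at most $1/9$. So (S1) gives $\mathbb E\|B(X-\nabla V)\|^2\le\frac1{81}\cdot\frac98\|B\|^2$, and
$$2\,\big|\mathbb E\langle BX,M^{-1}R\rangle\big|\le\tfrac19\big(\tfrac98\|B\|^2+\tfrac34D\big).$$
Consequently,
$$\mathbb E\|M^{-1}G-X\|^2\le\tfrac54\|B\|^2+\tfrac56D+\tfrac43\varepsilon.$$

Insert this into (10). Since $\mathbb E\|\nabla g\|^2=\sum_ja_j^2+D$, it remains to check that for each $j$,
$$a_j^2-1-2\log m_j+2t_j-\tfrac54t_j^2\ge0.$$
If $a_j\ge\sqrt3/2$, the left side is $a_j^2-1-\log a_j^2\ge0$. Otherwise $a_j^2=\frac34(1-t_j)^2$, and the left side is $\log\frac43-\frac14+\frac12t_j(1-t_j)>0$. ∎

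### 3.3 The rigidity theorem

**Theorem 1.** Let $X$ be $(\sigma,\gamma)$-regular, let $F$ be any square-integrable random vector in $\mathbb R^k$ jointly distributed with $X$, and let $0<r\le\sigma$. For any atlases $T,T'$ with error $\varepsilon$ as in (2), there are $W\in O(k)$ and $b\in\mathbb R^k$ such that
$$\mathbb E\|W_Y-W\|^2\le\frac{256}{\gamma}\,\varepsilon,\qquad \mathbb E\|F-WX-b\|^2\le\frac{400\,\sigma^2}{\gamma^2}\,\varepsilon.$$
In particular, $\Delta\le400\,\sigma^2\gamma^{-2}(\varepsilon_X+\varepsilon_F)$.

*Proof.* We may assume $\varepsilon<\infty$. Dividing $X$, $F$ and $r$ by $\sigma$, we may also assume $\sigma=1$. Realize $\xi$ so that it is independent of $(F,Z,Z_0,Z')$ given $X$.

If $U$ is independent of $\xi$ given $X$, then
$$\operatorname{Var}\mathbb E[U\mid\xi]\le(1-\gamma)\operatorname{Var}\mathbb E[U\mid X]\le(1-\gamma)\operatorname{Var}U.$$
Therefore
$$\operatorname{Var}U\le\gamma^{-1}\,\mathbb E\operatorname{Var}(U\mid\xi).\tag{11}$$

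Let $\varepsilon(\xi)$ be the error of the same two atlases under the conditional law given $\xi$, so that $\mathbb E\varepsilon(\xi)=\varepsilon$. This conditional law satisfies (3), and the map $g$ does not depend on $\xi$. Lemmas 3 and 4 give
$$\operatorname{Var}(\nabla g\mid\xi)\le6\big(13+\tfrac43\big)\varepsilon(\xi)=86\,\varepsilon(\xi).$$
By (5),
$$\operatorname{Var}(W_Y\mid\xi)\le(2+\sqrt{86})^2\varepsilon(\xi)\le128\,\varepsilon(\xi).$$
Hence $\operatorname{Var}W_Y\le128\varepsilon/\gamma$ by (11). Two independent copies of $W_Y$ have mean squared distance $2\operatorname{Var}W_Y$. Some value $W\in O(k)$ of the second copy therefore satisfies the first claim.

For this $W$, the first bound in (5), averaged over $\xi$, yields
$$\mathbb E\|\nabla g-W\|^2\le\big(16\sqrt{\varepsilon/\gamma}+\sqrt\varepsilon\big)^2\le289\,\varepsilon/\gamma.$$
Apply (11), and then (S1) conditionally on $\xi$:
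$$\operatorname{Var}(g(X)-WX)\le\tfrac98\cdot289\,\varepsilon/\gamma^2\le19^2\,\varepsilon/\gamma^2.$$
Finally, $\mathbb E\|F-g(X)\|^2\le\varepsilon$ by (4). The triangle inequality proves the second claim with $b=\mathbb E[g(X)-WX]$. ∎

### 3.4 Discussion and Extensions

*Rigidity of maps.* As $r\to0$, the local error becomes a strain energy. The next lemma is proved in Appendix B.

**Lemma 5.** Let $X$ have a density, and let $F=u(X)$ with $u$ Lipschitz. Let $W_y$ be a measurable choice of a nearest orthogonal matrix to $\nabla u(y)$, and put $T_y(x)=u(y)+W_y(x-y)$. As $r\to0$, we have $W_Y\to W_X$ in $L^2$ and $\varepsilon_1\to\mathbb E\operatorname{dist}^2(\nabla u(X),O(k))$.

**Corollary 1.** Let $X$ be $(\sigma,\gamma)$-regular and let $u$ be a bi-Lipschitz homeomorphism of $\mathbb R^k$. Then
$$\min_{W\in O(k)}\mathbb E\|\nabla u(X)-W\|^2\le\frac{289}\gamma\,\mathbb E\Big[\operatorname{dist}^2\big(\nabla u(X),O(k)\big)+\operatorname{dist}^2\big(\nabla u(X)^{-1},O(k)\big)\Big].$$
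If $u^{-1}$ is $\Lambda$-Lipschitz, the right side is at most $289\gamma^{-1}(1+\Lambda^2)\,\mathbb E\operatorname{dist}^2(\nabla u(X),O(k))$.

*Proof.* Let $\mathcal D$ be the expectation on the right. Apply Lemma 5 to $u$ and to $u^{-1}$, noting that $u(X)$ has a density. The resulting atlases have $\varepsilon\to\mathcal D$. By Theorem 1 and compactness of $O(k)$, some $W$ satisfies $\mathbb E\|W_X-W\|^2\le256\mathcal D/\gamma$. Since $\mathbb E\|\nabla u(X)-W_X\|^2\le\mathcal D$, the triangle inequality gives the first claim. For the second, use $|a^{-1}-1|\le\Lambda|a-1|$ for each singular value $a\ge1/\Lambda$. ∎

*Separated clusters.* When clusters barely overlap, the gap of the whole mixture is small. Local alignment still determines each cluster up to a rigid motion.

**Corollary 2.** Let $c$ be a finite cluster label such that $X$ given $c$ is $(\sigma,\gamma)$-regular, and let $r\le\sigma$. Then there are rigid motions $S_c$ with
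$$\mathbb E\|F-S_c(X)\|^2\le400\,\sigma^2\gamma^{-2}(\varepsilon_X+\varepsilon_F).$$
For Gaussian clusters with $\sigma^2I\preceq\Sigma_c\preceq\Lambda\sigma^2I$, one may take $\gamma=1/\Lambda$, whatever their number, means and weights.

*Proof.* Apply Theorem 1 within each cluster, using the optimal atlases of the whole population, and average. The last statement follows from Lemma 1(b) with $P=(\Lambda-1)\sigma^2$. ∎

*Sample matrices.* The theorem passes to large samples, even when the consensus is chosen after seeing the data.

**Corollary 3.** Fix $k$ and $r\le\sigma$. Consider pairs of $n\times k$ matrices whose squared row norms are uniformly integrable under the empirical laws. Suppose the empirical row law of the first matrix converges weakly to a $(\sigma,\gamma)$-regular law. Then the empirical errors satisfy
$$\limsup_{n\to\infty}\big[\Delta^{(n)}-400\,\sigma^2\gamma^{-2}\big(\varepsilon_X^{(n)}+\varepsilon_F^{(n)}\big)\big]\le0.$$

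*Proof.* Every subsequence has a further subsequence along which the joint row laws converge, together with their second moments. The error $\Delta$ is continuous in the first two moments, so it converges. Moreover,
$$r^2\varepsilon_X=\int\min_S\mathbb E\big[\|F-S(X)\|^2\varphi_r(y-X)\big]\,dy,$$
where $S$ ranges over rigid motions. For each $y$, the integrand is continuous in the weighted moments of order at most two, so it converges. Fatou's lemma gives $\liminf\varepsilon_X^{(n)}\ge\varepsilon_X$, and likewise for $\varepsilon_F$. Apply Theorem 1 to the limit law. ∎

Applied to each view, Corollary 3 turns two-sided local errors into a lower bound on the global alignment objective of Section 2.1.

## 4 Lower Bound Analysis

We first show that the dependence on the gap is optimal and that both neighborhood systems are needed.

**Theorem 2.**

(a) For $k\ge2$ and $0<\gamma\le1$, there is a $(1,\gamma)$-regular $X$ with $\sup_{F,\,r\le1}\Delta/(\varepsilon_X+\varepsilon_F)\ge1/(4\gamma^2)$.

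(b) For standard Gaussian $X$, there is an $F$ with $\Delta\ge k$ and $\varepsilon_X\le kr$ for every $r>0$.

(c) For standard Gaussian $X$, the ratio $\Delta/\varepsilon_X$ is unbounded over $r\le1$ and centered $F$ with identity covariance.

*Proof.* (a) Let $X\sim N(0,\operatorname{diag}(\gamma^{-1},1,\dots,1))$, which is $(1,\gamma)$-regular by Lemma 1(b). Consider the bending field
$$v(x)=(-2x_1x_2,\;x_1^2,\;0,\dots,0).$$
The symmetric part of its gradient satisfies $\mathbb E\|\operatorname{sym}\nabla v\|^2=4$. Since $v(X)$ is uncorrelated with $X$, its squared $L^2$ distance from the affine maps is $\operatorname{Var}v\ge2\gamma^{-2}$.

Approximate $v$ and $\nabla v$ in $L^2$ by a smooth compactly supported field $w$ and its gradient. For small $t$, the map $u=\mathrm{id}+tw$ is bi-Lipschitz. For $F=u(X)$, Lemma 5 applied to $u$ and $u^{-1}$ gives
$$\limsup_{r\to0}(\varepsilon_X+\varepsilon_F)\le2t^2\,\mathbb E\|\operatorname{sym}\nabla w\|^2+o(t^2).$$
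Meanwhile $\Delta$ is at least $t^2$ times the squared distance of $w$ from the affine maps. Let $t\to0$, and then $w\to v$.

(b) Take $F_j=|X_j|$. Then $F$ and $X$ are uncorrelated, so $\Delta\ge k$. Use the atlas $T_y(x)=(\operatorname{sign}(y_j)x_j)_j$. With $\phi$ and $\Phi$ the standard normal density and distribution function, each coordinate contributes
$$8\int_0^\infty x^2\Phi(-x/r)\phi(x)\,dx\le\frac{8r^3}{3\pi}\le r^3$$
to $r^2\varepsilon_1$.

(c) Let $p=\Pr(X_1>t)$ and $q=\operatorname{Var}\big((X_1-t)_+\big)$, so that $q\sim2p/t^2$ as $t\to\infty$. The variable $X_j-2(X_j-t)_+$ has variance $s^2=1-4p+4q$ and covariance $1-2p$ with $X_j$. Let $F_j$ be its standardized version. Then
$$\Delta=2k\big(1-(1-2p)/s\big)\sim4kq.$$
Lemma 5 gives $\limsup_{r\to0}\varepsilon_X\le k(s^{-1}-1)^2\sim4kp^2$. The claim follows because $q/p^2\to\infty$. ∎

The classical estimate (1) excludes these folds by penalizing reflections. In high dimension that protection is weak, because an orientation can be reversed at cost $O(1/k)$.

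We use laminates, as Conti, Faraco and Maggi [17] did for counterexamples in $L^1$. A *finite laminate* is obtained from a point mass on matrices by finitely many mean-preserving splittings of an atom into two atoms that differ by a rank-one matrix. If it has mean $A$, there are uniformly Lipschitz maps of the unit cube, equal to $Ax$ on the boundary, whose gradient distributions converge to it [16].

**Theorem 3.** Let $k\ge2$. For every bounded Lipschitz domain, the constant in (1) is at least $k(k+1)/9$. The same holds if the integrals are taken against any probability density on $\mathbb R^k$. For Lebesgue measure on $\mathbb R^k$, the constant is at least $k/48$.

*Proof.* Define a *pass* over $\ell$ diagonal entries, each initially $\pm1$, as follows. Put
$$p_j=\Big(\frac{\ell+1-j}{\ell+1}\Big)^2,\qquad t_j=2\Big(\frac{p_{j-1}}{p_j}-1\Big)\le\frac6{\ell+1-j}.$$
At step $j=1,\dots,\ell$, with probability $p_j/p_{j-1}$ multiply entry $j$ by $1+t_j$ and continue. Otherwise reverse its sign and stop. Each step is a mean-preserving rank-one splitting.

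The pass reverses exactly one sign, except with probability $p_\ell=(\ell+1)^{-2}$. Its expected squared stretch is
$$\sum_jp_jt_j^2\le\frac{36\ell}{(\ell+1)^2}.$$
In the exceptional case, comparing with the sign matrix whose first entry is reversed adds $(2+t_1)^2-t_1^2\le28$. So the expected squared distance to a sign matrix of the opposite orientation is at most $36/(\ell+1)$.

Now start from the zero matrix and split each diagonal entry equally into $\pm1$. If the determinant is negative, which has probability $1/2$, run a pass with $\ell=k$. The resulting random matrix $A$ satisfies $\mathbb EA=0$ and $\|A\|^2\ge k$. Hence, for every $W\in O(k)$,
$$\mathbb E\|A-W\|^2\ge2k,\qquad\mathbb E\operatorname{dist}^2(A,SO(k))\le\frac{18}{k+1}.$$
Approximate this laminate by a map $u$ that vanishes on the boundary of the cube, and extend $u$ periodically. Under any probability density, the gradient law of $x\mapsto u(nx)/n$ converges as $n\to\infty$ to that of $u$ on the cube. This proves the first two claims.

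For the last claim, start from $I$ and put $\ell=\lfloor k/2\rfloor$. Run a pass on the first $\ell$ entries. If it reverses a sign, run another on the next $\ell$. Then
$$\mathbb E\operatorname{dist}^2(A,SO(k))\le\frac{72}{\ell+1},\qquad\mathbb E\|A-I\|^2\ge4(1-p_\ell)\ge3.$$
Extend the approximating maps by the identity outside the cube. Only $W=I$ makes the left side of (1) finite, so $C\ge(\ell+1)/24\ge k/48$. ∎

In particular, the planar value $C=2$ of [8] fails for every $k>96$.

## 5 Conclusion

For regular distributions, aligning two partitions on the Gaussian neighborhoods of both controls their global alignment. There is no loss from the number of clusters or from shrinking the neighborhoods. The second neighborhood system prevents folding, and neither whitening nor orientation gives the same guarantee. It remains open whether $k^2$ is the exact order of the constant in (1) on the ball. It is also open how many samples a nonasymptotic version with nearest-neighbor lists would need.

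## Appendix A. Proof of Lemma 1

For (a), take $\xi=c$. The confusion matrix represents the operator $f\mapsto\mathbb E[\mathbb E[f(c)\mid X]\mid c]$, whose second eigenvalue is $\varrho(X,c)^2$.

For (b) and (c), let $U$ have Poincaré constant $P$ and put $U'=U+\tau N$, with $N$ independent of $U$. For bounded $f$, the function $\bar f(u)=\mathbb Ef(u+\tau N)$ satisfies
$$\|\nabla\bar f(u)\|^2\le\tau^{-2}\operatorname{Var}(f(U')\mid U=u)$$
by (S3). Hence
$$\operatorname{Var}\bar f(U)\le P\tau^{-2}\big(\operatorname{Var}f(U')-\operatorname{Var}\bar f(U)\big).$$
Bounded functions are dense in $L^2$, so $\varrho(U,U')^2\le P/(P+\tau^2)$.

Taking $U=\xi$ and $\tau=\sigma$ proves (b). For (c), take $U=X$ and $\xi=X+\tau N$ with $\tau^{-2}=17L$. The conditional potential has Hessian between $16LI$ and $18LI$, and $1-\varrho(X,\xi)^2\ge(1+17LP)^{-1}$. ∎

## Appendix B. Proof of Lemma 5

Translations are continuous in $L^1_{\rm loc}$, the field $W_y$ is bounded, and $X$ has a density. Hence $W_{X+rZ}\to W_X$ in probability and in $L^2$. By Rademacher's theorem,
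$$\frac{T_Y(X)-u(X)}r=\frac{u(X+rZ)-u(X)}r-W_YZ\ \longrightarrow\ (\nabla u(X)-W_X)Z$$
in probability. The left side is bounded in norm by $(\operatorname{Lip}u+1)\|Z\|$. Dominated convergence gives $\varepsilon_1\to\mathbb E\|\nabla u(X)-W_X\|^2$, as claimed. ∎
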